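# How Many Classes Does Optimal Classifier Guidance Need? A Sharp Square-Root Law for Test-Time Control

Claude

*Autonomous unpublished manuscript*

## Abstract

SLCD (Oertell et al., 2025) steers a diffusion model with a classifier that predicts a histogram of the final reward, so that the guidance strength $\eta$ can be changed without retraining. We determine how many classes this requires. Let rewards lie in $[-R,0]$, let $\eta$ range over $[0,H]$, and put $\rho=HR$. We consider an exact classifier and a long Ornstein–Uhlenbeck horizon, and ask for KL error at most $\epsilon\le1$ for every prior, reward and $\eta$. A histogram needs about $\rho/\sqrt{8\epsilon}$ classes for small $\epsilon$. We prove that the optimum, over all randomized labelings of the reward and all guidance rules that combine the gradients of the class probabilities with bounded coefficients, is
$$c(\epsilon)\sqrt\rho+O\big(\log((2+\rho)/\epsilon)\big).$$
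The constant $c(\epsilon)$ is given exactly by a ratio of theta functions, and $c(\epsilon)\sim\pi^{-1}\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$. The optimum is attained by keeping SLCD's guidance formula and drawing the labels from a discrete Gaussian. Random labels add variance, and we find the exact asymptotic price. For guidance of SLCD's form and fixed $\epsilon$, if the labels may inflate second moments by at most $e^V$ with $1\ll V\ll\rho$, then $(1+o(1))\,c(\epsilon)\rho/\sqrt{8V}$ classes are necessary and sufficient.

## 1 Introduction

Reward-guided generation aims to sample from the tilted distribution $p_\eta^\star\propto q_0e^{\eta r}$, where $q_0$ is a pre-trained diffusion model and $r$ is a reward. The right value of $\eta$ is seldom known in advance. For one fixed $\eta$, a binary classifier with success probability $e^{\eta r}$ gives exact guidance, but a new $\eta$ calls for a new classifier.

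Oertell et al. (2025) avoid retraining by learning the conditional distribution of the reward, which does not depend on $\eta$. Their method, SLCD, reduces this task to multi-class classification by binning the reward. Their convergence theorem assumes that the true reward distribution lies in the model class, so it contains no term for the number of bins. Yet that number is the output size of the classifier, and it limits the accuracy however much data is collected.

This leads to our question: *how many classes does one classifier need in order to guide a diffusion model at every strength $\eta\in[0,H]$?* We allow any randomized map from rewards to labels. We also allow any guidance that is a bounded combination of the gradients of the class probabilities, which includes Lipschitz neural decoders and guidance scales. We study the worst-case KL error that remains with an exact classifier and a long horizon. With $\rho=HR$, the answers are as follows.

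- **A sharp square-root law.** Error $\epsilon\le1$ requires $c(\epsilon)\sqrt\rho$ classes, and logarithmically many more suffice (Theorem 1). The lower bound holds for every $\rho$ and already for a standard Gaussian prior on the line. Thus nonlinear decoding cannot improve the leading term.
- **Adapting the bins does not help in the worst case.** If the labeling may depend on the prior and on the marginal law of the reward, as quantile bins do, the leading constant is unchanged as $\epsilon\to0$ (Theorem 2).
- **Histograms are quadratically suboptimal in $\rho$.** Every deterministic labeling needs order $\rho/\sqrt\epsilon$ classes (Proposition 3).
- **The price of few classes is label noise.** For guidance of SLCD's form and fixed $\epsilon$, we find the optimal trade-off between classes and noise, with its constant, for noise levels $1\ll V\ll\rho$ (Theorem 4). Bounded noise forces a number of classes linear in $\rho$.

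One family of labelings attains both optima. These are results about what a classifier can represent. We do not prove new sample-complexity bounds for training it.

## 2 Related Work

Classifier guidance is due to Dhariwal and Nichol (2021). Multiplying the guidance by a scale does not in general produce the tempered target (see Geyfman et al., 2026). SLCD instead follows Q# (Zhou et al., 2025) in learning a reward distribution. Sahu et al. (2026) bound the guidance error in terms of cross-entropy for a given label set. We study the choice of the label set.

Categorical representations of returns are standard in distributional reinforcement learning (Bellemare et al., 2017; Rowland et al., 2018), and Marthe et al. (2023) study which functionals of the return they can evaluate. Gaussian smoothing of labels is the HL-Gauss method (Imani and White, 2018; Farebrother et al., 2024), and our labeling is a variant of it. The identity behind our construction underlies the positive random features of Choromanski et al. (2021). We discretize it with the trapezoidal rule (Trefethen and Weideman, 2014) and, at very high accuracy, with Gaussian quadrature, as Dao et al. (2017) do for kernel features.

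Our problem reduces to low-rank approximation of $e^{\eta r}$ in *relative* error, and square-root laws are known for neighboring problems. Aggarwal and Alman (2022) find the polynomial degree needed to approximate $e^{-x}$ in absolute error. Hayashi and Tan (2018) find the rate of approximate sufficient statistics. Opazo (2026) proves feature-rank lower bounds for nonnegative attention on Boolean inputs. The closest work is Ma, Wu and Yang (2024), who determine up to constant factors how many components are needed to approximate a Gaussian mixture. Their lower bound, like ours, uses the least eigenvalue of a Toeplitz matrix. Theta-function bounds for Gaussian Toeplitz matrices are classical (Baxter, 1994), and our Perron-vector argument comes from componentwise perturbation theory (Rohn, 1989).

To our knowledge, three things are new here: the exact constant at each accuracy, the lower bound against nonlinear guidance, and the trade-off with label noise.

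## 3 Preliminaries

### 3.1 Diffusion models

The prior $q_0$ is a distribution on $\mathbb R^d$ with finite second moment. The forward process is $d\bar x_\tau=-\bar x_\tau d\tau+\sqrt2\,d\bar W_\tau$ with $\bar x_0\sim q_0$, and $q_\tau$ is the density of $\bar x_\tau$. The sampler with guidance $f$ is
$$dx_t=\big[x_t+2\nabla\log q_{T-t}(x_t)+2f_t\big]dt+\sqrt2\,dW_t,\qquad x_0\sim\mathcal N(0,I).\tag{1}$$
We write $\hat p$ for the law of $x_T$. With $f=0$ and initial law $q_T$, equation (1) is the time reversal of the forward process (Anderson, 1982).

### 3.2 Reward guided generation with $B$ classes

A reward is a measurable map $r:\mathbb R^d\to[-R,0]$, and we also use $r$ for a reward value. The targets are $p^\star_\eta\propto q_0e^{\eta r}$ for $\eta\in[0,H]$.

A **code** with $B$ classes is a measurable map $\phi=(\phi_1,\dots,\phi_B)$ from $[-R,0]$ to the probability simplex. A rollout with reward $r$ receives label $b$ with probability $\phi_b(r)$. The exact classifier is
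$$m_b(x,t)=\mathbb E\big[\phi_b(r(\bar x_0))\mid\bar x_{T-t}=x\big].$$
This is the population minimizer of cross-entropy when rollouts use the prior, whatever roll-in is used.

A **decoder** supplies, for each prior, reward, $\eta$ and $T$, a weak solution of (1) with guidance
$$f_t=\sum_{b=1}^Ba_b(t)\,\nabla_xm_b(x_t,t),\qquad|a_b(t)|\le A.\tag{2}$$
The coefficients $a_b$ are progressively measurable. They may depend on the whole past and even on the reward function. The bound $A<\infty$ may depend only on the code and on $\eta$. For example, $f=\nabla_xF_\eta(m(x,t),t)$ is allowed whenever $F_\eta$ has bounded gradient in $m$.

A **scheme** is a code together with a decoder. Its **bias** is
$$\sup_{d,\,q_0,\,r}\ \sup_{\eta\in[0,H]}\ \limsup_{T\to\infty}\ \mathrm{KL}(\hat p\,\|\,p^\star_\eta).$$
Let $B^\star(\rho,\epsilon)$ be the least number of classes in a scheme with bias at most $\epsilon$. By rescaling, it depends on $H$ and $R$ only through $\rho=HR$.

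### 3.3 Linear schemes

A scheme is **linear** if it uses weights $w_b(\eta)\ge0$ and the guidance
$$f=\nabla_x\log\sum_bw_b(\eta)\,m_b(x,t),\qquad\text{where}\quad\psi_\eta(r):=\sum_bw_b(\eta)\phi_b(r)\quad\text{satisfies}\quad\inf_r\psi_\eta(r)>0.$$
This has the form (2) with $A=\max_bw_b/\inf\psi_\eta$. SLCD is the linear scheme in which $\phi_b$ is the indicator of a bin and $w_b=e^{\eta r_b}$. Define the **distortion** and the **noise** of a linear scheme by
$$D=\sup_{\eta,r,r'}\log\frac{\psi_\eta(r)e^{-\eta r}}{\psi_\eta(r')e^{-\eta r'}},\qquad V=\sup_{\eta,r}\log\frac{\sum_bw_b(\eta)^2\phi_b(r)}{\psi_\eta(r)^2}.$$
To interpret $V$, let $Y$ be the label of a rollout from a given state. Then
$$\frac{\mathbb E[w_Y^2]}{\mathbb E[w_Y]^2}\le e^{V+2D}\,\frac{\mathbb E[e^{2\eta r}]}{\mathbb E[e^{\eta r}]^2}.$$
So $V$ controls the loss in relative second moment from seeing the label in place of the reward. Histograms have $V=0$.

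Our answers involve two functions:
$$\kappa(D)=\max_{\theta\in[0,1]}k_\theta(D),\qquad k_\theta(D)=\log(1-\theta+\theta e^D)-\theta D,$$
$$\Delta(h)=\log\frac{\Theta_h(0)}{\Theta_h(h/2)},\qquad\Theta_h(z)=\sum_{k\in\mathbb Z}e^{-(z-kh)^2/2}.$$
Both $\kappa$ and $\Delta$ are increasing bijections of $(0,\infty)$ (Appendix E). We set
$$D_\epsilon=\kappa^{-1}(\epsilon),\qquad h_\epsilon=\Delta^{-1}(D_\epsilon),\qquad c(\epsilon)=2/h_\epsilon.$$
As $\epsilon\to0$, we have $D_\epsilon\sim\sqrt{8\epsilon}$ and $c(\epsilon)=\pi^{-1}\sqrt{\log(2/\epsilon)+o(1)}$.

## 4 Algorithm

Adding independent $\mathcal N(0,\sigma^2)$ noise to the reward multiplies $\mathbb E[e^{\eta r}\mid x_t]$ by $e^{\eta^2\sigma^2/2}$. This factor does not depend on $x_t$, so the guidance is unchanged. The noisy reward can then be placed on a grid with spacing comparable to $\sigma$, even when $\sigma$ is far larger than $1/H$. The cost is a small periodic ripple in $\psi_\eta(r)e^{-\eta r}$.

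> **Algorithm 1: guidance with discrete Gaussian labels**
>
> **Input:** smoothing $s>0$, spacing $h>0$, margin $u>0$. Put $\sigma=s/H$ and $r_k=kh\sigma$.
>
> 1. Use one class for each integer $k$ with $-R-u\sigma\le r_k\le(s+u)\sigma$, and one null class.
> 2. Give a rollout with reward $r$ the label $k$ with probability
> $$\phi_k(r)=\frac{e^{-(r_k-r)^2/(2\sigma^2)}}{\Theta_h(0)}\,\mathbf 1\{-u\sigma\le r_k-r\le(s+u)\sigma\},$$
> and the null label with the remaining probability.
> 3. Fit the classifier $m$ to these labels.
> 4. At strength $\eta$, guide with $\nabla_x\log\sum_km_k(x,t)e^{\eta r_k}$, omitting the null class.

Step 2 is valid because $\Theta_h$ is maximized at $0$.

**Lemma 1.** *Suppose that $e^{-D}:=e^{-\Delta(h)}-2e^{-u^2/2}$ is positive. Algorithm 1 is a linear scheme with at most $(\rho/s+s+2u)/h+2$ classes, distortion at most $D$, and noise at most*
$$\min\{s^2/2+su+D,\ s^2+2D\}.$$

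The number of classes is smallest at $s=\sqrt\rho$. Smaller values of $s$ use more classes and add less noise.

**Remark (comparison with HL-Gauss).** HL-Gauss integrates a Gaussian over the bins. Algorithm 1 samples the Gaussian density on a grid, and the grid extends beyond the reward range. For $s=\sqrt\rho$ it reaches about $+R$, because tilting by $e^{Hr}$ shifts the label distribution by $H\sigma^2=R$.

## 5 Analysis

For linear schemes, the distortion determines the bias.

**Lemma 2.** *A linear scheme with distortion $D$ has bias exactly $\kappa(D)$. Moreover, let $\tilde p_\eta\propto q_0\,\psi_\eta(r)$. Any distribution $\hat p$ with $\mathrm{KL}(\hat p\|\tilde p_\eta)\le K$ satisfies*
$$\mathrm{KL}(\hat p\,\|\,p^\star_\eta)\le K+\kappa(D)+D\sqrt{K/2}.$$

The second statement lets one combine our bounds with any guarantee for a learned classifier or a finite horizon. Our main result covers all schemes.

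**Theorem 1 (number of classes).** *Every scheme with $B$ classes has bias at least $\kappa(\Delta(2\sqrt\rho/B))$, even if the prior is restricted to $\mathcal N(0,1)$. There is a universal constant $C$ such that, for all $\rho>0$ and $\epsilon\in(0,1]$,*
$$c(\epsilon)\sqrt\rho\ \le\ B^\star(\rho,\epsilon)\ \le\ c(\epsilon)\sqrt\rho+C\log\frac{2+\rho}{\epsilon}.$$
*The upper bound is attained by Algorithm 1 with $s=\sqrt\rho$.*

In particular, $B^\star\sim\pi^{-1}\sqrt{\rho\log(1/\epsilon)}$ whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(\rho)$.

The two bounds agree for the following reason. The lower bound is governed by the condition number of a Gaussian Toeplitz matrix with spacing $h/2$. Splitting its symbol into even and odd terms produces $\Theta_h(0)$ and $\Theta_h(h/2)$. These are exactly the crest and the trough of the ripple in Algorithm 1.

The hard instances can all be given the same reward distribution.

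**Theorem 2 (adapted codes).** *For every $B$ there is a distribution $P$ on $[-R,0]$ with the following property. Every scheme with at most $B$ classes has bias at least*
$$\log\cosh\big(\tfrac12\Delta(2\sqrt\rho/B)\big),$$
*even if the prior is restricted to $\mathcal N(0,1)$ and the reward is restricted to have law $P$ under the prior.*

Both $\log\cosh(D/2)$ and $\kappa(D)$ are asymptotic to $D^2/8$ as $D\to0$. Hence a code chosen with knowledge of the prior and of the reward's law still needs $\pi^{-1}\sqrt{\rho\,(\log(2/\epsilon)+o(1))}$ classes in the worst case, as $\epsilon\to0$.

**Proposition 3 (standard labels).** *Among schemes with $B$ classes and deterministic labels, the least bias is $\kappa(\rho/B)$, and the uniform histogram attains it. For two-hot labels, which interpolate linearly between $B\ge2$ equally spaced atoms spanning $[-R,0]$, every decoder has bias at least $\kappa\big(\log\cosh\frac{\rho}{2(B-1)}\big)$.*

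So for small $\epsilon$, histograms need about $\rho/\sqrt{8\epsilon}$ classes and two-hot labels need $\Omega(\rho\,\epsilon^{-1/4})$.

We next account for noise. Let $B^\star(\rho,\epsilon,V)$ be the least number of classes in a *linear* scheme with bias at most $\epsilon$ and noise at most $V$.

**Theorem 4 (classes against noise).** *Fix $\epsilon>0$. If $V\to\infty$ and $\rho/V\to\infty$, then*
$$B^\star(\rho,\epsilon,V)=(1+o(1))\,\frac{c(\epsilon)\,\rho}{\sqrt{8V}}.$$
*The upper bound is attained by Algorithm 1 with $s\sim\sqrt{2V}$.*

Since $B^\star(\rho,\epsilon,V)$ is nonincreasing in $V$, two consequences follow for linear schemes at fixed $\epsilon$. Bounded noise forces $\Omega(\rho)$ classes. Using $O(\sqrt\rho)$ classes forces $V=\Omega(\rho)$.

Finally, the logarithmic term in Theorem 1 dominates when $\log(1/\epsilon)\gg\rho$. In that regime the bias decays faster than exponentially.

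**Proposition 5 (very high accuracy).** *If $B\ge3\rho+1$, the least bias of a scheme with $B$ classes lies between*
$$\frac12\Big(\frac{\rho}{30B}\Big)^{2B}\qquad\text{and}\qquad\frac12\Big(\frac{e\rho}{2(B-1)}\Big)^{2(B-1)}.$$

## 6 Numerical Illustration

The table evaluates our bounds at $\rho=100$ and $\epsilon=10^{-3}$. No model is trained. Both rows for Algorithm 1 use $h=2.2$ and $u=3.1$, for which Lemma 1 gives $D<0.086$ and hence bias at most $D^2/8<10^{-3}$.

| Labels | Classes | Noise $V$ |
|---|---|---|
| Best histogram | 1118 | 0 |
| Two-hot | at least 118 | not evaluated |
| Algorithm 1, $s=1$ | 49 | at most 1.2 |
| Algorithm 1, $s=10$ | 12 | at most 82 |
| Any scheme | at least 9 | unrestricted |

The third row shows that much of the saving is available with little noise.

## 7 Conclusion

For an exact classifier and guidance of the form (2), test-time control of $\eta$ over $[0,H]$ costs $c(\epsilon)\sqrt{HR}$ classes in the worst case, up to an additive logarithmic term. SLCD's guidance formula is optimal to this order, but its histogram labels are not. For linear schemes, the saving is paid for in label noise at the rate given by Theorem 4.

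Our hard rewards oscillate rapidly, and nonlinear decoders may do better on rewards with a prescribed smoothness. The exact constant for several rewards mixed at test time also remains open.

## References

- A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.
- B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.*, 1982.
- B. J. C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. *J. Approx. Theory*, 1994.
- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.
- K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
- T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. NeurIPS, 2017.
- P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.
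- J. Farebrother et al. Stop regressing: training value functions via classification for scalable deep RL. arXiv:2403.03950, 2024.
- D. Geyfman et al. Calibrated test-time guidance for Bayesian inference. arXiv:2602.22428, 2026.
- M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory*, 2018.
- E. Imani and M. White. Improving regression performance with distributional losses. ICML, 2018.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- A. Marthe, A. Garivier and C. Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.
- O. Oertell, S. Sun, Y. Chen, J. P. Zhou, Z. Wang and W. Sun. Efficient controllable diffusion via optimal classifier guidance. arXiv:2505.21666, 2025.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
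- J. Rohn. Systems of linear interval equations. *Linear Algebra Appl.*, 1989.
- M. Rowland et al. An analysis of categorical distributional reinforcement learning. AISTATS, 2018.
- S. Sahu, A. Banerjee and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.
- L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- J. P. Zhou et al. Q#: provably optimal distributional RL for LLM post-training. 2025.

---

# Appendix

Appendix A analyzes linear schemes, and Appendix B develops the two lower-bound tools. Appendix C proves Theorems 1 and 2 and Propositions 3 and 5. Appendix D proves Theorem 4. Appendix E collects the facts about $\kappa$ and $\Theta_h$ used throughout. For a measure $\mu$ on rewards, we write $\hat\mu(\eta)=\int e^{\eta r}d\mu(r)$.

## A Derivation for Linear Schemes

### A.1 Proof of Lemma 1

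Put $\alpha=\eta\sigma\in[0,s]$ and $\beta=r/\sigma\in[-\rho/s,0]$, so that $\alpha\beta=\eta r$. The non-null classes have $kh\in[-\rho/s-u,\,s+u]$, which gives the count.

Let $c_k=kh-\beta$. Completing the square gives
$$\psi_\eta(r)=\frac{e^{\alpha\beta+\alpha^2/2}}{\Theta_h(0)}\sum_{k:\,-u\le c_k\le s+u}e^{-(c_k-\alpha)^2/2}.$$
The unrestricted sum equals $\Theta_h(\alpha+\beta)$, which lies in $[e^{-\Delta(h)}\Theta_h(0),\,\Theta_h(0)]$. Every omitted term has $|c_k-\alpha|>u$. The omitted terms therefore sum to at most
$$2\sum_{j\ge0}e^{-(u+jh)^2/2}\le2e^{-u^2/2}\,\Theta_h(0).$$
Hence
$$e^{-D}\le\psi_\eta(r)\,e^{-\eta r-\alpha^2/2}\le1,\tag{3}$$
which bounds the distortion.

If $\phi_k(r)>0$, then $w_k\le e^{\alpha(\beta+s+u)}$. With (3), this gives
$$\frac{\sum_kw_k^2\phi_k}{\psi_\eta^2}\le\frac{\max_{k:\phi_k(r)>0}w_k}{\psi_\eta}\le e^{\alpha(s+u)-\alpha^2/2+D}\le e^{s^2/2+su+D}.$$
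Completing the square with $2\alpha$ in place of $\alpha$ gives $\sum_kw_k^2\phi_k\le e^{2\alpha\beta+2\alpha^2}$. With (3), this gives the bound $s^2+2D$. ∎

### A.2 Proof of Lemma 2

Write $p^\star_\eta\propto\tilde p_\eta e^U$ with $0\le U\le D$, and let $\theta=\mathbb E_{\tilde p_\eta}U/D$. (If $D=0$, the two distributions coincide.) By convexity, $\mathbb E_{\tilde p_\eta}e^U\le1-\theta+\theta e^D$, so
$$\mathrm{KL}(\tilde p_\eta\|p_\eta^\star)=\log\mathbb E_{\tilde p_\eta}e^U-\mathbb E_{\tilde p_\eta}U\le\kappa(D).$$
The function $\log(\tilde p_\eta/p^\star_\eta)$ has oscillation at most $D$. Therefore
$$\mathrm{KL}(\hat p\|p^\star_\eta)=\mathrm{KL}(\hat p\|\tilde p_\eta)+\mathbb E_{\hat p}\log\frac{\tilde p_\eta}{p^\star_\eta}\le K+\kappa(D)+D\cdot\mathrm{TV}(\hat p,\tilde p_\eta).$$
Pinsker's inequality gives the second statement.

Now let $\tilde p_{\eta,\tau}$ be the forward marginal started from $\tilde p_\eta$. By Bayes' rule, $\sum_bw_bm_b(\cdot,t)$ is proportional to $\tilde p_{\eta,T-t}/q_{T-t}$. Thus (1) has the drift of the reverse process for $\tilde p_\eta$. Data processing and convexity give
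$$\mathrm{KL}(\hat p\|\tilde p_\eta)\le\mathbb E_{x\sim\tilde p_\eta}\mathrm{KL}\big(\mathcal N(0,I)\,\big\|\,\mathcal N(e^{-T}x,(1-e^{-2T})I)\big)\longrightarrow0.$$
So the bias is at most $\kappa(D)$.

For the converse, fix $\eta,r,r'$ and $\theta\in(0,1)$. Take $q_0=\mathcal N(0,1)$ and a reward equal to $r$ on a half-line $S$ and to $r'$ elsewhere. Choose $S$ so that $\tilde p_\eta(S)=\theta$. Then $\hat p(S)\to\theta$ as $T\to\infty$. The odds of $S$ under $p_\eta^\star$ are $e^{D'}\theta/(1-\theta)$, where
$$D'=\log\frac{\psi_\eta(r')e^{-\eta r'}}{\psi_\eta(r)e^{-\eta r}}.$$
By data processing, the bias is at least $k_\theta(D')$. Take the supremum over $\theta,\eta,r,r'$. ∎

## B Tools for the Lower Bounds

### B.1 Reward laws with equal labels defeat every decoder

**Lemma 3.** *Let $\phi$ be a code, and let $\mu,\nu$ be finitely supported probability measures on $[-R,0]$ with $\int\phi\,d\mu=\int\phi\,d\nu$. Fix a decoder, $\eta\in[0,H]$, $\theta\in(0,1)$ and $\xi>0$. For the prior $\mathcal N(0,1)$, there is a piecewise constant reward with law $\theta\mu+(1-\theta)\nu$ such that, for every $T>0$,*
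$$\mathrm{KL}(\hat p\|p^\star_\eta)\ge k_\theta(D)-\xi,\qquad D=\log\frac{\hat\mu(\eta)}{\hat\nu(\eta)}.$$
*In particular, the bias is at least $\kappa(|D|)$.*

*Proof.* Let $S$ be a half-line with $q_0(S)=\theta$. Cut each of $S$ and $S^c$ into $n$ intervals of equal prior mass. Define $r_n$ as a step function whose conditional law is $\mu$ on each interval of $S$ and $\nu$ on each interval of $S^c$. For every $n$, the reward has the required law, and the odds of $S$ under $p^\star_\eta$ are $e^D\theta/(1-\theta)$.

Let $G_{b,n}=\phi_b(r_n)-\int\phi_b\,d\mu$. Then $|G_{b,n}|\le1$, and $G_{b,n}$ has zero $q_0$-integral over each of the $2n$ intervals. Its $q_0$-integral over any interval is therefore at most $2/n$ in absolute value. Step functions are dense in $L^1(q_0)$, so
$$\int G_{b,n}\,g\,dq_0\to0\quad\text{uniformly for }g\text{ in any compact subset of }L^1(q_0).\tag{4}$$

Put $\tau=T-t$ and $\sigma_\tau^2=1-e^{-2\tau}$, and let $Z\sim\mathcal N(0,1)$. For this prior, $\bar x_0$ given $\bar x_\tau=x$ has the law of $e^{-\tau}x+\sigma_\tau Z$. Hence
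$$\partial_xm_b(x,t)=\Gamma_{b,n}(x,\tau):=\frac{e^{-\tau}}{\sigma_\tau}\,\mathbb E\big[Z\,G_{b,n}(e^{-\tau}x+\sigma_\tau Z)\big].$$
This function has two properties.

- It satisfies $|\Gamma_{b,n}|\le e^{-\tau}/\sigma_\tau$, and $\int_0^\infty e^{-\tau}\sigma_\tau^{-1}d\tau=\pi/2$.
- For fixed $\tau>0$, it tends to $0$ locally uniformly in $x$. This follows from (4), because the integral kernel depends continuously on $x$ as an element of $L^1(q_0)$.

Equation (1) now reads $dx_t=(-x_t+2f_t)dt+\sqrt2\,dW_t$. Let $y_t$ solve the same equation with $f=0$, the same noise and $y_0=x_0$. Then $y_t\sim\mathcal N(0,1)$ for all $t$, and
$$|x_t-y_t|\le2\int_0^t|f_{t'}|\,dt'\le\pi AB.$$
Consequently,
$$\mathbb E|x_T-y_T|\le\xi_n:=2A\sum_b\int_0^\infty\mathbb E\sup_{|z|\le\pi AB}|\Gamma_{b,n}(Z+z,\tau)|\,d\tau.$$
The number $\xi_n$ does not depend on $T$, and it tends to $0$ by dominated convergence.

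By Markov's inequality and the bound on the Gaussian density, $|\hat p(S)-\theta|\le2\sqrt{\xi_n}$. Apply data processing to the indicator of $S$ and take $n$ large. The last statement follows by optimizing $\theta$, since $k_\theta(-D)=k_{1-\theta}(D)$. ∎

### B.2 Any $n$ statistics miss some tilt

**Lemma 4.** *Let $E$ and $I$ be compact intervals of positive length, let $n\ge1$, and put $h=2\sqrt{|E||I|}/n$. There is a finitely supported probability measure $P$ on $I$ with the following property. For any functions $\phi_1,\dots,\phi_n$ on $I$, there are nonnegative measures $\mu,\nu$ and a point $\eta\in E$ such that*
$$\frac{\mu+\nu}2=P,\qquad\int\phi_b\,d\mu=\int\phi_b\,d\nu\ \ \text{for all }b,\qquad\hat\mu(\eta)\ge e^{\Delta(h)}\,\hat\nu(\eta).$$

*Proof.* Take equally spaced grids $\eta_0<\dots<\eta_n$ and $r_0<\dots<r_n$ spanning $E$ and $I$. The product of the two spacings is $h^2/4$. Put $q=e^{-h^2/8}$. Then
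$$e^{\eta_ir_j}=\alpha_iK_{ij}\beta_j,\qquad K_{ij}=q^{(i-j)^2},$$
for some positive numbers $\alpha_i,\beta_j$.

The matrix $K$ is Toeplitz with symbol $F(\varphi)=\sum_{k\in\mathbb Z}q^{k^2}e^{\mathrm ik\varphi}$. Its eigenvalues lie between $\min F$ and $\max F$, which equal $F(\pi)$ and $F(0)$ by (10). Separating even and odd $k$ gives
$$F(0)=\Theta_h(0)+\Theta_h(h/2),\qquad F(\pi)=\Theta_h(0)-\Theta_h(h/2).$$
Therefore $F(\pi)/F(0)=\tanh(\Delta(h)/2)$.

Every minor of $(e^{\eta_ir_j})$ is positive, because the exponential kernel is strictly totally positive (Karlin, 1968). The same then holds for $K$. By Cramer's rule, the entrywise absolute value of $K^{-1}$ is $|K^{-1}|=\Sigma K^{-1}\Sigma$, where $\Sigma=\mathrm{diag}((-1)^i)$. So the spectral norm of $|K^{-1}|$ is at most $1/F(\pi)$.

The matrix $|K^{-1}|K$ has positive entries. By Perron's theorem it has an eigenvector $v>0$, and the corresponding eigenvalue satisfies $0<\lambda\le F(0)/F(\pi)$. Let $P$ give $r_j$ a mass $P_j$ proportional to $v_j/\beta_j$.

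Given $\phi_1,\dots,\phi_n$, the $n$ equations $\sum_jP_jg_j\phi_b(r_j)=0$ have a solution $g\in\mathbb R^{n+1}$ with $\max_j|g_j|=1$. Put $\mu=(1+g)P$, $\nu=(1-g)P$ and $z_j=v_jg_j$. Let
$$\delta=\max_i\frac{|\hat\mu(\eta_i)-\hat\nu(\eta_i)|}{\hat\mu(\eta_i)+\hat\nu(\eta_i)}=\max_i\frac{|(Kz)_i|}{(Kv)_i}.$$
Entrywise,
$$|z|\le|K^{-1}|\,|Kz|\le\delta\,|K^{-1}|Kv=\delta\lambda v.$$
At a coordinate with $|g_j|=1$, this gives $\delta\ge1/\lambda\ge\tanh(\Delta(h)/2)$. The claim follows after exchanging $\mu$ and $\nu$ if necessary. ∎

**Corollary 1.** *Suppose that for each $\eta\in E$, some linear combination $\psi_\eta$ of $\phi_1,\dots,\phi_n$ satisfies $e^{-D}\le\psi_\eta(r)e^{-\eta r}\le1$ on $I$, where $D>0$. Then $n\ge2\sqrt{|E||I|}/\Delta^{-1}(D)$.*

*Proof.* With $\mu,\nu,\eta$ from Lemma 4,
$$e^{-D}\hat\mu(\eta)\le\int\psi_\eta\,d\mu=\int\psi_\eta\,d\nu\le\hat\nu(\eta).$$
In particular $\hat\nu(\eta)>0$, and so $\Delta(h)\le D$. ∎

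## C Proofs of the Main Bounds

### C.1 Lower bounds in Theorems 1 and 2

Apply Lemma 4 with $E=[0,H]$, $I=[-R,0]$ and $n=B$. A code with fewer classes is padded with empty ones. Since $\sum_b\phi_b=1$, the measures $\mu$ and $\nu$ have equal mass, so both are probability measures. They satisfy $\log(\hat\mu(\eta)/\hat\nu(\eta))\ge\Delta(2\sqrt\rho/B)$.

Lemma 3 now shows that the bias is at least $\kappa(\Delta(2\sqrt\rho/B))$. Bias at most $\epsilon$ therefore forces $2\sqrt\rho/B\le h_\epsilon$, which is the lower bound on $B^\star$.

For Theorem 2, use Lemma 3 with $\theta=1/2$. The reward then has law $P$, which does not depend on the code, and $k_{1/2}(D)=\log\cosh(D/2)$. ∎

### C.2 Upper bound in Theorem 1

Let $\vartheta=1/(2+\sqrt\rho)$. Take $s=\sqrt\rho$, and define $h$ and $u$ by
$$h^{-2}=h_\epsilon^{-2}+\vartheta,\qquad2e^{-u^2/2}=\vartheta D_\epsilon e^{-D_\epsilon}.$$
By Lemma 6, $\Delta(h)\le e^{-2\pi^2\vartheta}D_\epsilon\le(1-\vartheta)D_\epsilon$. Hence
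$$e^{-\Delta(h)}-2e^{-u^2/2}\ge e^{-D_\epsilon}(1+\vartheta D_\epsilon)-\vartheta D_\epsilon e^{-D_\epsilon}=e^{-D_\epsilon}.$$
By Lemmas 1 and 2, the bias is at most $\epsilon$.

Since $1/h\le1/h_\epsilon+\vartheta h_\epsilon/2$, the number of classes is at most
$$\frac{2\sqrt\rho+2u}{h}+2\le\frac{2\sqrt\rho}{h_\epsilon}+h_\epsilon+u^2+h^{-2}+2.$$
For $\epsilon\le1$ we have $h_\epsilon\le h_1$ and $\sqrt{8\epsilon}\le D_\epsilon\le D_1$. Lemma 6 also gives $D_\epsilon\le C'e^{-2\pi^2/h_\epsilon^2}$ with a universal constant $C'$. Thus $u^2$ and $h^{-2}$ are both $O(\log((2+\rho)/\epsilon))$. ∎

### C.3 Proof of Proposition 3

The uniform histogram has distortion $\rho/B$, so its bias is $\kappa(\rho/B)$ by Lemma 2. Conversely, in any partition of $[-R,0]$ into $B$ sets, some set has diameter at least $R/B$. Apply Lemma 3 at $\eta=H$ to point masses at two points of that set, and let their distance approach the diameter.

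For two-hot labels, let $\mu$ be uniform on two adjacent atoms and let $\nu$ be the point mass at their midpoint. These measures give the same label distribution, and $\hat\mu(H)/\hat\nu(H)=\cosh\frac{\rho}{2(B-1)}$. Apply Lemma 3. ∎

### C.4 Proof of Proposition 5

**Lower bound.** Put $r_j=-R+jR/B$, $\eta_i=iH/B$ and $z_j=e^{j\rho/B^2}$ for $0\le i,j\le B$. Then $e^{\eta_ir_j}=e^{-\eta_iR}z_j^i$.

Choose $\lambda\ne0$ with $\sum_j\lambda_j\phi(r_j)=0$. Its positive and negative parts have equal mass. Normalize them to probability measures $\mu$ and $\nu$, and let
$$\delta=\max_i\frac{|\sum_j\lambda_jz_j^i|}{\sum_j|\lambda_j|z_j^i}.$$
By Lemma 3, the bias is at least $\log\cosh(\operatorname{artanh}\delta)\ge\delta^2/2$.

Let $L_k(z)=\sum_i\ell_{ki}z^i$ be the Lagrange polynomial of the node $z_k$. Its roots are positive, so its coefficients alternate in sign. For $z>0$, this gives $\sum_i|\ell_{ki}|z^i=\prod_{l\ne k}(z+z_l)/|z_k-z_l|$. We have $z_j\le e^{\rho/B}$ and $|z_k-z_l|\ge|k-l|\rho/B^2$. Therefore
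$$|\lambda_k|=\Big|\sum_i\ell_{ki}\sum_j\lambda_jz_j^i\Big|\le\delta\,\|\lambda\|_1\,\frac{2^Be^\rho\,(B^2/\rho)^B}{k!\,(B-k)!}.$$
Summing over $k$, and using $B!\ge(B/e)^B$ and $\rho\le B$, gives
$$\delta\ge e^{-\rho}B!\Big(\frac{\rho}{4B^2}\Big)^B\ge\Big(\frac{\rho}{30B}\Big)^B.$$

**Upper bound.** Let $(c_k,\omega_k)$ be the Gauss quadrature for $\mathcal N(0,1)$ with $n=B-1$ nodes, and put $Q(z)=\sum_k\omega_ke^{c_kz}$. The quadrature is symmetric and exact up to degree $2n-1$. Its error on a smooth function is a positive multiple of the $2n$-th derivative at some point, so it never overestimates an even moment. Comparing power series, for $z^2\le\rho$ we obtain
$$0\le1-e^{-z^2/2}Q(z)\le\Pr[\mathrm{Poisson}(z^2/2)\ge n]\le\frac{(\rho/2)^n}{n!}\le\xi:=\Big(\frac{e\rho}{2n}\Big)^n\le\frac12.$$

Put $\alpha=\eta\sqrt{R/H}$ and $\beta=r\sqrt{H/R}$. Use $\phi_k(r)=\omega_ke^{c_k\beta-\beta^2/2}$ and $w_k=e^{c_k\alpha}$. The $\phi_k$ sum to at most $1$, and the remaining probability goes to a null class of weight zero. With $z=\alpha+\beta\in[-\sqrt\rho,\sqrt\rho]$,
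$$\psi_\eta(r)=e^{\eta r+\alpha^2/2}\cdot e^{-z^2/2}Q(z).$$
The distortion is at most $-\log(1-\xi)\le2\xi$, so the bias is at most $\xi^2/2$. ∎

## D Proof of Theorem 4

**Upper bound.** Fix $h<h_\epsilon$, and fix $u$ so large that Lemma 1 gives distortion at most $D_\epsilon$. Define $s$ by $s^2/2+su+D_\epsilon=V$, so that $s\sim\sqrt{2V}$. Since $V=o(\rho)$, Algorithm 1 uses at most $(1+o(1))\rho/(h\sqrt{2V})$ classes. Now let $h\uparrow h_\epsilon$.

**Lower bound.** We cut the $(\eta,r)$ rectangle into cells. Corollary 1 shows that each cell needs many classes, and the noise constraint limits how many cells one class can serve.

Take an optimal linear scheme. By the upper bound, $B=O(\rho/\sqrt V)$. By Lemma 2, its distortion is at most $D_\epsilon$. Rescaling the weights for each $\eta$ changes neither the guidance nor the noise. We may therefore assume that
$$\omega_b(\eta,r):=w_b(\eta)\phi_b(r)e^{-\eta r}\qquad\text{satisfies}\qquad e^{-D_\epsilon}\le\sum_b\omega_b\le1.$$
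The noise constraint gives $w_b^2\phi_b(r)\le e^{V+2\eta r}$. Multiplying by $\phi_b(r)e^{-2\eta r}$ gives
$$\omega_b(\eta,r)^2\le e^V\phi_b(r).\tag{5}$$
The inequality $\omega_b(\eta,r')\le1$ gives
$$\omega_b(\eta,r)\,\phi_b(r')\le\phi_b(r)\,e^{-\eta(r-r')}.\tag{6}$$

Fix an integer $J\ge2$. Below, $o(1)$ and $O(\cdot)$ refer to the limit in the theorem with $J$ and $\epsilon$ fixed. Use coordinates $(\alpha,\beta)$ defined by
$$\eta=\frac HJ\,\alpha,\qquad r=-R+\frac{2V}{HJ}\,\beta,$$
and put
$$\rho_0=\frac{2V}{J^2},\qquad N=\Big\lfloor\frac{\rho J}{2V}\Big\rfloor,\qquad\Lambda=\sqrt V.$$
Then $\eta(r-r')=\rho_0\,\alpha(\beta-\beta')$. The cell in row $i$ and column $j$ is
$$[i,\ i+1-1/J]\times[j,\ j+1-1/J],\qquad1\le i\le J-1,\quad0\le j\le N-1.$$
Call a point *active* for class $b$ if $\omega_b\ge e^{-\Lambda}$ there. Call $b$ active in a cell if the cell contains such a point. Let $n_{ij}$ be the number of classes active in cell $(i,j)$.

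**Step 1: inactive classes contribute little in most columns.** Let $M_{bj}$ be the supremum of $\omega_b$ over the cells in column $j$, and let $j_b$ maximize $M_{bj}$ over $j$. Consider two points of cells with $\beta>\beta'$. By (5), (6), $\phi_b\le1$ and $\alpha\ge1$,
$$\omega_b(\alpha,\beta)\,\omega_b(\alpha',\beta')^2\le e^{V-\rho_0(\beta-\beta')}.$$
Take one point in column $j$ and the other in column $j_b$. Since $M_{bj}\le M_{bj_b}$, this gives
$$M_{bj}^3\le e^{V-\rho_0(|j-j_b|-1)}\qquad(j\ne j_b).$$
If $|j-j_b|=J^2+1+k$ with $k\ge0$, then $M_{bj}\le e^{-V/3-\rho_0k/3}$. So for large $V$,
$$\sum_j\min\{M_{bj},e^{-\Lambda}\}\le(2J^2+2)\,e^{-\Lambda}.$$

Put $\xi_j=\sum_b\min\{M_{bj},e^{-\Lambda}\}$. In each cell of column $j$, the inactive classes contribute at most $\xi_j$ to $\sum_b\omega_b$. Since $B/N=O(\sqrt V)$, the average of $\xi_j$ over the columns is $O(\sqrt Ve^{-\sqrt V})$. By Markov's inequality, $\xi_j\le1/V$ for all but $o(N)$ columns.

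**Step 2: each cell in those columns needs many active classes.** In such a cell, the sum of $\omega_b$ over the active classes lies in $[e^{-D_\epsilon}-1/V,\,1]$. In the original coordinates, the cell has area $\rho_0(1-1/J)^2$. Corollary 1 gives
$$n_{ij}\ge(1-o(1))\,\frac{2\sqrt{\rho_0}\,(1-1/J)}{h_\epsilon}.$$
Weight row $i$ by $i$ and sum. Since $N\sqrt{\rho_0}\sim\rho/\sqrt{2V}$, we obtain
$$\sum_{i,j}i\,n_{ij}\ge(1-o(1))\,(J-1)^2\,\frac{\rho}{h_\epsilon\sqrt{2V}}.\tag{7}$$

**Step 3: each class serves few cells.** Fix $b$, and let $W_b$ be the sum of the row indices of the cells in which $b$ is active. Write $U=\log\phi_b$ as a function of $\beta$. For active points $(\alpha,\beta)$ and $(\alpha',\beta')$, inequalities (5) and (6) give
$$-V-2\Lambda\le U(\beta)\le0,\qquad U(\beta)-U(\beta')\ge\rho_0\,\alpha(\beta-\beta')-\Lambda.\tag{8}$$
Adding the last inequality to the one with the points exchanged gives $\rho_0(\alpha-\alpha')(\beta-\beta')\le2\Lambda$.

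For points in cells with $i>i'$ and $j>j'$, the left side is at least $\rho_0/J^2$. This exceeds $2\Lambda$ for large $V$, so $b$ cannot be active in both cells. The active cells can therefore be listed as $(i_1,j_1),\dots,(i_L,j_L)$, with $i_k$ nonincreasing and $j_k$ nondecreasing.

Choose an active point $(\alpha_k,\beta_k)$ in each cell. Summing (8) along the list gives
$$\sum_{k\ge2}\alpha_k(\beta_k-\beta_{k-1})\le\frac{V+(L+1)\Lambda}{\rho_0}=\frac{J^2}2+\frac{(L+1)\Lambda}{\rho_0}.$$
We replace these coordinates by cell indices in two steps.

First, $\sum_{k\ge2}(\alpha_k-i_k)(\beta_k-\beta_{k-1})\ge-J$. Indeed, a negative term requires $j_k=j_{k-1}$, and hence a change of row. There are at most $J$ such terms, and each is at least $-1$.

Second, put $e_k=\beta_k-j_k\in[0,1)$. If $L\ge2$, summation by parts gives
$$\sum_{k\ge2}i_k(e_k-e_{k-1})=i_Le_L-i_2e_1+\sum_{k=2}^{L-1}(i_k-i_{k+1})e_k\ge-J.$$
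Together these estimates yield
$$\sum_{k\ge2}i_k(j_k-j_{k-1})\le\frac{J^2}2+2J+\frac{(L+1)\Lambda}{\rho_0}.$$

The cells that come first in their rows contribute at most $\sum_{i<J}i\le J^2/2$ to $W_b$. Every other cell has $j_k-j_{k-1}\ge1$. Since $L\le W_b$,
$$W_b\le J^2+2J+(W_b+1)\Lambda/\rho_0.$$
As $\Lambda/\rho_0\to0$, we conclude that, uniformly in $b$,
$$W_b\le(1+o(1))(J^2+2J).\tag{9}$$

**Conclusion.** We have $\sum_bW_b=\sum_{i,j}i\,n_{ij}$. So (7) and (9) give
$$B\ge(1-o(1))\,\frac{(J-1)^2}{J^2+2J}\cdot\frac{\rho}{h_\epsilon\sqrt{2V}}.$$
Let $J\to\infty$, and recall that $1/h_\epsilon=c(\epsilon)/2$. ∎

## E Technical Lemmas

**Lemma 5.** *The number $k_\theta(D)$ is the KL divergence of $\mathrm{Bernoulli}(\theta)$ from the Bernoulli law whose odds are $e^D$ times as large. For $D>0$,*
$$\kappa(D)=z-1-\log z,\qquad z=\frac{D}{1-e^{-D}}.$$
*Hence $\kappa$ is a continuous increasing bijection of $(0,\infty)$. Moreover, $\kappa(D)\le D^2/8$, and $\kappa(D)\sim D^2/8$ as $D\to0$.*

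*Proof.* The first statement is a direct computation. The function $k_\theta(D)$ is concave in $\theta$ and is maximized at $\theta=1/D-1/(e^D-1)$. Substituting this value gives the formula. As $D$ increases, $z$ increases from $1$ to $\infty$. The inequality is Hoeffding's lemma, and the asymptotic follows from $z=1+D/2+O(D^2)$. ∎

We use the Jacobi triple product. For $0<q<1$,
$$\sum_{k\in\mathbb Z}q^{k^2}e^{\mathrm ik\varphi}=\prod_{n\ge1}(1-q^{2n})\big(1+2q^{2n-1}\cos\varphi+q^{4n-2}\big).\tag{10}$$
The right side is positive, largest at $\varphi=0$, and smallest at $\varphi=\pi$.

**Lemma 6.** *The function $\Theta_h$ is largest at $0$ and smallest at $h/2$. With $\zeta=e^{-2\pi^2/h^2}$,*
$$\Delta(h)=4\sum_{n\ge1}\operatorname{artanh}(\zeta^{2n-1}).$$
*Hence $\Delta$ is a continuous increasing bijection of $(0,\infty)$. The ratio $\Delta(h)/\zeta$ is increasing in $h$ and tends to $4$ as $h\to0$.*

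*Proof.* Poisson summation gives
$$\Theta_h(z)=\frac{\sqrt{2\pi}}h\sum_{k\in\mathbb Z}\zeta^{k^2}e^{2\pi\mathrm ikz/h}.$$
Apply (10) with $q=\zeta$ to obtain the extrema and the formula. The formula is a power series in $\zeta$ with nonnegative coefficients and leading term $4\zeta$, and it diverges as $\zeta\to1$. ∎

Lemmas 5 and 6 give $\epsilon\sim D_\epsilon^2/8\sim2e^{-4\pi^2/h_\epsilon^2}$ as $\epsilon\to0$. This is the expansion $c(\epsilon)=\pi^{-1}\sqrt{\log(2/\epsilon)+o(1)}$ stated in Section 3.3.
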